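\documentclass[11pt]{article}
\usepackage[a4paper, margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\col}{col}

\begin{document}

\title{\textbf{Missing-data patterns that identify the norm-constrained probabilistic partial least squares regression}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The norm constraint in probabilistic partial least squares (PLS) regression gives all observed variables the same unknown communality.
With complete data, this communality can be read from the smallest eigenvalue of the correlation matrix, and the model is identifiable.
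We ask what happens when some pairs of variables are never observed together, so that this eigenvalue is unavailable.
For the underlying factor model with any number $q\ge2$ of factors, we determine all graphs of jointly observed pairs that identify the parameters generically.
Apart from the complete graph on $q+1$ variables and, for $q=2$, the four-cycle, they are the graphs that are globally rigid in $\R^{q-1}$ and on whose stress matrices an explicit linear map has rank at least two.
The second condition reduces to counting pairs when $q\le3$.
We also solve the problem for PLS regression with fully observed objective variables, and find the least number of pairs that can identify the factor model.
\end{abstract}

\section{Introduction}
Probabilistic PLS regression describes explanatory and objective variables by a Gaussian factor model with a block-structured loading matrix.
Arai~\cite{Arai2025} imposed on this model the norm constraint of Ref.~\cite{Arai2022}, under which every variable has the same communality $h^2$, and proved that the constrained model is identifiable.
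The proof starts by recovering $1-h^2$ as the smallest eigenvalue of the correlation matrix.
The same study presents the treatment of missing values as a main advantage of the model, and tests it by deleting entries at random.
Under such deletion, every correlation can still be estimated.
However, when data are merged from different assays or collected by a split questionnaire, some pairs of variables are never recorded together, and the first step of the proof is lost.
It is then natural to ask which patterns of missing values preserve identifiability.

For unconstrained factor analysis, sufficient conditions based on overlapping blocks of variables have been given~\cite{Ahfock2021,Vinci2024}.
Singer and Cucuringu~\cite{Singer2010} related the completion of low-rank matrices to the rigidity of bar frameworks; see also Ref.~\cite{JJT2016}.
If $h$ were known, our problem would be the completion of a Gram matrix with known diagonal.
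That problem is equivalent to global rigidity~\cite{CW2010}, which is characterized by the theorems of Connelly~\cite{Connelly2005} and of Gortler, Healy and Thurston~\cite{GHT2010}.
These results do not decide whether $h$ is determined.
Geometrically, we are given some inner products of points on a sphere of unknown radius.
Nixon, Schulze, Tanigawa and Whiteley~\cite{NSTW} studied spheres of variable radius, but they prescribe distances instead of inner products, and their characterizations concern local rigidity on circles and two-dimensional spheres.
We know of no earlier result on global uniqueness in our setting, beyond what the eigenvalue argument gives.

In this paper, we obtain a necessary and sufficient condition in every dimension.
It shows that the complete blocks needed by the eigenvalue argument can be absent altogether.
It also shows that global rigidity is not enough: there are patterns that determine the loadings once $h$ is given, but allow two different values of $h$ on an open set of parameters.

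Sec.~\ref{sec:result} states the theorems, Sec.~\ref{sec:examples} works out examples, and Sec.~\ref{sec:conclusion} concludes.
The general proofs are collected in the appendices.

\section{Statement of the result}\label{sec:result}
Consider $p_x$ explanatory and $p_y$ objective variables, with $p_u$ shared and $p_v$ unshared latent dimensions.
Put $p=p_x+p_y$ and $q=p_u+p_v$.
The model of Ref.~\cite{Arai2025} is a normal distribution with free mean and with
\begin{align}
\Sigma=\Psi+WW^T,\qquad
W=\begin{bmatrix}W_{xu}&W_{xv}\\ W_{yu}&O\end{bmatrix},\qquad
\diag(WW^T)=h^2\diag(\Sigma),
\end{align}
where $\Psi$ is diagonal, $0<h<1$, and $\diag(M)$ is the diagonal part of $M$.
Equivalently,
\begin{align}
\Sigma=WW^T+(t-1)\diag(WW^T),\qquad t=1/h^2. \label{eq:model}
\end{align}
The free parameters are $h$ and $W$, whose rows $w_1^T,\dots,w_p^T$ are nonzero.
When no zero block is imposed on $W$, we call Eq.~(\ref{eq:model}) the norm-constrained $q$-factor model.

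Each unit records a subset of the variables, chosen independently of their values, and each variable is recorded with positive probability.
Let $G$ be the graph on the variables whose edge set $E$ consists of the pairs recorded together with positive probability.
Let $\mathcal V$ be the space of symmetric $p\times p$ matrices whose off-diagonal entries vanish outside $E$.
For a symmetric matrix $M$, define $\pi_t(M)\in\mathcal V$ by keeping the entries on $E$ and multiplying the diagonal by $t$, and put $\pi=\pi_1$.
Apart from the mean, the distribution of the recorded data carries exactly the information in
\begin{align}
F(W,t)=\pi_t(WW^T).
\end{align}
We say that $G$ \emph{identifies} a model if, for almost every parameter $(W,t)$, every parameter $(W',t')$ with $F(W',t')=F(W,t)$ satisfies $t'=t$ and $W'W'^T=WW^T$.
The whole covariance matrix, and hence the regression coefficients, are then determined.
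The remaining rotations can be fixed as in Ref.~\cite{Arai2025}.

\subsection{Arbitrary patterns}
A property holds \emph{generically} if it holds outside a proper algebraic subset.
A graph is \emph{globally rigid in $\R^d$} if a generic placement of its vertices in $\R^d$ is determined, up to congruence, by its edge lengths.

A \emph{stress} of $W$ is a matrix $\Omega\in\mathcal V$ with $\Omega W=O$.
We write $\mathcal S(W)$ for the space of stresses and $\Delta_\Omega=\diag(\Omega)$.
We define the \emph{moment} of a stress and the space of moments by
\begin{align}
B(W,\Omega)=W^T\Delta_\Omega W=\sum_{i=1}^p\Omega_{ii}w_iw_i^T,\qquad
\mathcal B(W)=\{B(W,\Omega):\Omega\in\mathcal S(W)\}.
\end{align}
Let $\kappa_q(G)$ be the dimension of $\mathcal B(W)$ for generic $W\in\R^{p\times q}$.

\begin{theorem}\label{thm:main}
Let $q\ge2$ and $p\ge q+1$.
The graph $G$ identifies the norm-constrained $q$-factor model if and only if one of the following holds:
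\begin{enumerate}
\item[(i)] $G$ is globally rigid in $\R^{q-1}$ and $\kappa_q(G)\ge2$;
\item[(ii)] $G$ is the complete graph $K_{q+1}$;
\item[(iii)] $q=2$ and $G$ is the four-cycle.
\end{enumerate}
The same criterion holds for norm-constrained PLS regression with $p_u=p_y$.
\end{theorem}

Both parts of (i) are rank conditions on $\mathcal S(W)$, by Proposition~\ref{prop:known} in Appendix~\ref{app:stress}.
A pattern can therefore be tested before any data are collected, by linear algebra at one randomly drawn $W$.
The following consequences do not involve stresses.

\begin{corollary}\label{cor}
For the norm-constrained $q$-factor model with $p\ge q+1\ge3$, the following hold.
\begin{enumerate}
\item[(a)] For $q=2$, $G$ identifies the model if and only if it is $2$-connected and is not a cycle of length at least five.
\item[(b)] For $q=3$, $G$ identifies the model if and only if either $G=K_4$, or $G$ is $3$-connected, is generically rigid in the plane after deletion of any one edge, and has at least $2p-1$ edges.
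\item[(c)] If $p\ge q+2$ and $(p,q)\ne(4,2)$, the least number of edges of an identifying graph is $(q-1)p-\binom q2+2$.
\item[(d)] Every $(q^2-q+1)$-connected graph identifies the model.
\end{enumerate}
\end{corollary}

Without the norm constraint, a parameter count shows that at least $qp-\binom q2$ pairs are needed.
The constraint thus saves at least $p-2$ pairs.

\subsection{Fully observed objective variables}
In the experiments of Ref.~\cite{Arai2025}, only explanatory variables are missing.
The pattern is then described by the graph $G_x$ on these variables, with edge set $E_x$.
The next theorem covers every number of shared dimensions allowed in that study.

\begin{theorem}\label{thm:pls}
Let $1\le p_u\le p_y$ and $2\le p_v<p_x$, and let the objective variables always be recorded.
If $p_u<p_y$, the pattern identifies norm-constrained PLS regression if and only if $G_x$ is globally rigid in $\R^{p_v-1}$.
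If $p_u=p_y$, it does so if and only if either $G_x=K_{p_v+1}$, or $G_x$ is globally rigid in $\R^{p_v-1}$ and
\begin{align}
|E_x|\ge(p_v-1)p_x-\binom{p_v}{2}+2. \label{eq:count}
\end{align}
\end{theorem}

\section{Examples}\label{sec:examples}
\subsection{Cyclic patterns with two factors}\label{sec:cycles}
Let $q=2$ and let $G$ be a cycle.
The observed correlations are $r_k=h^2\cos\alpha_k$, where the signed angles $\alpha_k$ between consecutive loading vectors are subject only to $\sum_k\alpha_k\in2\pi\mathbb Z$.

For $p=4$, call the correlations $a,b,c,d$. Then, generically,
\begin{align}
h^4=\frac{4(ab-cd)(ac-bd)(ad-bc)}{(a+b+c+d)(a+b-c-d)(a-b+c-d)(a-b-c+d)},
\end{align}
which is a signed form of the classical formula for the circumradius of a cyclic quadrilateral.
To check it, take $\sum_k\alpha_k=0$ and put $\sigma_k=\alpha_1+\alpha_k$ for $k=2,3,4$.
The addition formulas give $-4h^{12}\prod_k\sin^2\sigma_k$ for the numerator and $-4h^8\prod_k\sin^2\sigma_k$ for the denominator.
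Hence the four-cycle determines $h$.

For $p\ge5$, choose $\alpha_k\in(0,\pi)$ with $\cot\alpha_k=\lambda$ for $k<p$ and $\cot\alpha_p=-(p-1)\lambda$.
As $\lambda$ runs from $0$ to $\infty$, the sum of the angles runs from $p\pi/2$ to $\pi$, so it equals $2\pi$ for some $\lambda>0$.
Put $t=2$ and $r_k=t^{-1}\cos\alpha_k$.
At this point, $g(r,t)=\sum_k\arccos(tr_k)$ satisfies
\begin{align}
g=2\pi,\quad \partial_{r_p}g\ne0,\quad
\partial_tg=-t^{-1}\sum_k\cot\alpha_k=0,\quad
\partial_t^2g=-t^{-2}\sum_k\cot^3\alpha_k\ne0.
\end{align}
The variances and $(r_1,\dots,r_{p-1},t)$ are local coordinates for the parameters modulo rotation, and $r_p$ has a nondegenerate extremum as a function of $t$.
The extremum persists when $r_1,\dots,r_{p-1}$ are perturbed.
Thus $h$ is not determined on an open set of parameters.

\subsection{The HIV protease model}
The model selected in Ref.~\cite{Arai2025} has seven residues, three drugs, and $(p_u,p_v)=(3,5)$.
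Eq.~(\ref{eq:count}) requires 20 of the 21 pairs of residues, and $K_7$ minus an edge is globally rigid in $\R^4$.
Therefore any one pair of residues may go unobserved, but no two pairs may.
If two disjoint pairs are unobserved, $G_x$ is a triple cone over the four-cycle and is still globally rigid.
In this case identifiability fails only because $h$ is unknown.

\subsection{Patterns without complete blocks}
For $q=3$, the complete bipartite graphs $K_{3,5}$ and $K_{4,4}$ satisfy Corollary~\ref{cor}(b).
They identify a three-factor model although no three variables are ever recorded together.
The graph $K_{3,4}$ is globally rigid in the plane but does not identify the model.

\section{Conclusion}\label{sec:conclusion}
We determined the patterns of missing values under which the norm-constrained factor model is generically identifiable.
Global rigidity determines the loadings for a given communality, and two independent moments of stresses determine the communality itself.
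For PLS regression, this settles every pattern when $p_u=p_y$, which includes a univariate objective variable with one shared dimension.
When $p_u<p_y$, our criterion assumes that the objective variables are always recorded.
Removing that assumption would require a theory of global rigidity with some points confined to a subspace, and we leave it open.

\appendix

\section{Preliminaries on stresses}\label{app:stress}
We use the inner product $\langle M,N\rangle=\Tr(M^TN)$, write $\col W$ for the column space, and put
\begin{align}
\rho_W(X)=\pi(XW^T+WX^T),\qquad s=s_q(G)=|E|-(q-1)p+\binom q2.
\end{align}
The space $\mathcal S(W)$ is the orthogonal complement in $\mathcal V$ of the image of $\rho_W$.
We say that $W$ is in \emph{general position} if any $q$ of its rows are independent.

\begin{proposition}[\cite{AR1978,Hendrickson1992,Connelly2005,GHT2010,CW2010}]\label{prop:known}
Let $p\ge q+1\ge3$. The following are equivalent:
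\begin{enumerate}
\item[(a)] $G$ is globally rigid in $\R^{q-1}$;
\item[(b)] the cone over $G$, obtained by adding a vertex adjacent to all others, is globally rigid in $\R^q$;
\item[(c)] for generic $W$, the equality $\pi(W'W'^T)=\pi(WW^T)$ with $W'\in\R^{p\times q}$ implies $W'W'^T=WW^T$;
\item[(d)] generic $W$ has a stress of corank $q$.
\end{enumerate}
If they fail, the implication in (c) fails for generic $W$.
If they hold, $G$ is $q$-connected, and for generic $W$ we have $\ker\rho_W=\{WA:A^T=-A\}$, that is, $\dim\mathcal S(W)=s$.
\end{proposition}

The cited results take this form when the apex of the cone is placed at the origin and its row and column are deleted from the stress matrix.
We also recall that a graph with at least three vertices is globally rigid on the line if and only if it is $2$-connected.

A graph that is not globally rigid fails to identify the model already with $t'=t$.
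The graphs in (ii) and (iii) of Theorem~\ref{thm:main} are globally rigid.
Hence, \emph{until Appendix~\ref{app:cons}, we assume that $G$ is globally rigid in $\R^{q-1}$}.
Define the semialgebraic set
\begin{align}
\mathcal A=\{W:\ \pi(WW^T)=\pi_\mu(W'W'^T)\text{ for some }W'\text{ and some }\mu>0,\ \mu\ne1\}.
\end{align}
For $W\in\mathcal A$ we have $F(W,t)=F(W',\mu t)$ for all $t>0$, and both $t$ and $\mu t$ exceed one when $t$ is large.
Therefore $G$ identifies the model if and only if $\mathcal A$ has measure zero.

If $G$ contains $K_{q+1}$, the corresponding correlation submatrix has smallest eigenvalue $1-h^2$, as in Ref.~\cite{Arai2025}, and $G$ identifies the model.
This settles $p=q+1$, where $q$-connectivity forces $G=K_{q+1}$.

Call $W$ \emph{regular} if it is in general position, has a stress of corank $q$, and satisfies $\dim\mathcal S(W)=s$ and $\dim\mathcal B(W)=\kappa_q(G)$.
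The regular matrices form a nonempty Zariski open set $\mathcal W$, invariant under right multiplication by invertible matrices.
Over $\mathcal W$, the stresses form an algebraic vector bundle $\mathcal S$.
Differentiating $\Omega W=O$ and comparing dimensions shows that its tangent space at $(W,\Omega)$ is
\begin{align}
\{(\dot W,\dot\Omega):\ \dot\Omega\in\mathcal V,\ \dot\Omega W+\Omega\dot W=O\}. \label{eq:tangent}
\end{align}
We use two standard facts repeatedly.
First, on an algebraic vector bundle over a Zariski open subset of $\R^{p\times q}$, a rational function that vanishes on a set of positive measure vanishes identically, so nonempty Zariski open subsets are dense.
Second, along a smooth curve of symmetric matrices $M$ of constant rank, $k^T\dot Mk'=0$ for all $k,k'\in\ker M$.

Let $\mathcal Z=\mathcal Z_q(G)$ be the set of matrices in $\mathcal V$ whose kernel is $\col W$ for some $W$ in general position.
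Define $\mathcal Z_\C$ in the same way over $\C$.
Parts (a) and (b) of the next lemma are essentially due to Connelly, Gortler and Theran~\cite{CGT2020,CGT2023}, who build on Ref.~\cite{LSS1989}.
We include a vertex-by-vertex proof in the same spirit because it also gives (c).

\begin{lemma}\label{lem:Z}
(a) $\mathcal Z_\C$ is smooth and irreducible, and every nonempty open subset of $\mathcal Z$ is Zariski dense in it.
(b) A nonempty open subset of $\mathcal Z$ consists of positive semidefinite matrices, and these have positive diagonal.
(c) If $p\ge q+2$, a nonempty open subset of $\mathcal Z$ consists of matrices $\Omega$ for which the quadratic form $\Delta_\Omega$ is indefinite on $\ker\Omega$.
\end{lemma}
\begin{proof}[\textbf{\upshape Proof:}]
Fix a vertex $i$ and order it last.
Every $\Omega\in\mathcal Z_q(G)$ has a kernel vector with nonzero $i$th entry, so
\begin{align}
\Omega=\begin{bmatrix}I\\ \xi^T\end{bmatrix}\Omega_0\begin{bmatrix}I&\xi\end{bmatrix} \label{eq:lift}
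\end{align}
for some vector $\xi$.
Here $\ker\Omega_0$ is identified with $\{k\in\ker\Omega:k_i=0\}$, and hence $\Omega_0\in\mathcal Z_{q-1}(G-i)$.
Given $\Omega_0$, the matrix $\Omega$ is specified by the vector $\Omega_0\xi$, which must be supported on the neighbors of $i$ and annihilate $\ker\Omega_0$.
By general position, these vectors form a space of dimension $\deg i-q+1$.
Thus, over $\R$ and over $\C$, $\mathcal Z_q(G)$ is a nonempty Zariski open subset of a vector bundle over $\mathcal Z_{q-1}(G-i)$.
The graph $G-i$ is $(q-1)$-connected, so we may repeat the step until we reach $\mathcal Z_0$, the set of nonsingular matrices in a linear space.
This proves (a).

By the same description, a nonempty real open subset at any stage has a nonempty real open preimage in $\mathcal Z$.
Eq.~(\ref{eq:lift}) preserves both positive semidefiniteness and the property in (c).
Starting from positive definite matrices in $\mathcal Z_0$ gives (b).
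The diagonal is positive because no coordinate vector lies in the kernel.

For (c), it remains to treat $q=2$ and a $2$-connected graph with at least four vertices.
Such a graph contains a cycle $1,2,\dots,n$ with $n\ge4$.
Put $w_j=(\cos\theta_j,\sin\theta_j)^T$ and $\alpha_j=\theta_{j+1}-\theta_j$, with cyclic indices.
The entries $\Omega_{j,j+1}=-1/\sin\alpha_j$ and $\Omega_{jj}=\cot\alpha_{j-1}+\cot\alpha_j$ define a stress supported on the cycle.
Take $\theta_2=\theta_1+\epsilon$ and $\theta_4=\theta_3-\epsilon$, with the other angles generic and fixed.
As $\epsilon\to0$,
\begin{align}
\epsilon B(W,\Omega)\to2(w_1w_1^T-w_3w_3^T),
\end{align}
which is indefinite.
Replacing $(W,\Omega)$ by $(DW,D^{-1}\Omega D^{-1})$ with $D$ diagonal leaves the moment unchanged.
So an open set of $W$ has a stress with indefinite moment.
Choose a regular $W$ in this set and add a small generic multiple of a stress of corank two.
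\end{proof}

By (a), the open sets in (b) and (c) can be chosen to have regular kernels.
Hence $\kappa_q(G)\ge1$, and the set $\mathcal W_+$ of regular $W$ with a positive semidefinite stress of corank $q$ is nonempty and open.
For $p\ge q+2$, the same is true of the set $\mathcal W_\pm$ of regular $W$ with an indefinite moment.

Finally, write $a\odot b=(ab^T+ba^T)/2$.
The symbol $\equiv$ denotes equality of symmetric $q\times q$ matrices modulo multiples of a given definite matrix $B$.

\begin{lemma}\label{lem:product}
Let $q\ge3$ and let $a,b\in\R^q$ be independent.
If $a\odot x\equiv b\odot y$, then $x=cb$ and $y=ca$ for some $c\in\R$.
In particular, $a\odot x\equiv O$ implies $x=0$.
\end{lemma}
\begin{proof}[\textbf{\upshape Proof:}]
Both quadratic forms vanish at a nonzero vector orthogonal to $a$ and $b$, so the multiple of $B$ is zero.
The claim follows from unique factorization of polynomials.
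\end{proof}

\section{Proof of the sufficiency of the condition}\label{app:suff}
We show that a second value of $h$ would force a generic stress to have corank $q$ again after its diagonal is rescaled, and that this is impossible.
The first step compares tangent spaces at two preimages of a point, as in Connelly's argument~\cite{Connelly2005} and in Segre's treatment of nonbirational projections (see Ref.~\cite{CC2001}).
The second step rests on the following lemma.

\begin{lemma}\label{lem:mu}
Let $W,W'$ be in general position, let $\mu\ne0$ be real, and take $B=I$.
Suppose that a linear map $\Phi$ on symmetric $q\times q$ matrices satisfies
\begin{align}
\Phi(w_i\odot w_j)\equiv w_i'\odot w_j'\quad(ij\in E),\qquad
\Phi(w_i\odot w_i)\equiv\mu\,w_i'\odot w_i'\quad(1\le i\le p). \label{eq:Phi}
\end{align}
If $q=2$, suppose also that $p\ge5$ and $\Phi(I)\equiv O$.
Then $\mu^2=1$.
\end{lemma}
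\begin{proof}[\textbf{\upshape Proof:}]
Let $q\ge3$.
The vectors $w_j$ at the neighbors of $i$ span $\R^q$.
By Lemma~\ref{lem:product}, there is therefore a unique linear map $L_i$ with $\Phi(w_i\odot x)\equiv w_i'\odot L_ix$ for all $x$.
It satisfies $L_iw_i=\mu w_i'$ and $L_iw_j=w_j'$ for $ij\in E$, so it is invertible.
For all $j\ne i$, adjacent or not, we have $w_i'\odot L_iw_j\equiv w_j'\odot L_jw_i$, and hence $L_iw_j$ is a multiple of $w_j'$.
Fix an edge $ik$.
Every $w_j$ is an eigenvector of $L_k^{-1}L_i$.
A matrix with $q+1$ eigenvectors in general position is scalar.
Its eigenvalue is $\mu$ at $w_i$ and $1/\mu$ at $w_k$, so $\mu^2=1$.

Let $q=2$.
Identify $\R^2$ with $\C$, and identify a symmetric matrix $M$ modulo $I$ with $M_{11}-M_{22}+2\sqrt{-1}M_{12}$.
Then $a\odot b$ becomes the product $ab$, and $\Phi$ becomes a real-linear map of $\C$.
For an edge $ij$, the ratios $\zeta=w_j/w_i$ and $\zeta'=w_j'/w_i'$ are not real.
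Applying $\Phi$ to $w_j^2-2(\mathrm{Re}\,\zeta)w_iw_j+|\zeta|^2w_i^2=0$ gives
\begin{align}
\mu\zeta'^2-2(\mathrm{Re}\,\zeta)\zeta'+\mu|\zeta|^2=0,
\end{align}
whence $|\zeta'|=|\zeta|$.
By connectivity, $|w_i'|=c|w_i|$ with $c$ independent of $i$.
The real quadratic form $|\Phi(z)|^2-\mu^2c^4|z|^2$ vanishes at every $w_i^2$.
At most two of these points lie on any real line through the origin, so for $p\ge5$ the form is zero.
Thus $\Phi(z)=\lambda z$ or $\Phi(z)=\lambda\bar z$.
In both cases $\Phi(w_iw_j)^2=\Phi(w_i^2)\Phi(w_j^2)$, which gives $\mu^2=1$.
\end{proof}

\begin{proposition}\label{prop:suff}
If $p\ge q+2$ and $\kappa_q(G)\ge2$, then $\mathcal A$ has measure zero.
\end{proposition}
\begin{proof}[\textbf{\upshape Proof:}]
If $(p,q)=(4,2)$, then $s\ge2$ forces $G$ to contain a triangle, and we are done.
Exclude this case and suppose that $\mathcal A$ has positive measure.

\emph{Step 1: stresses with traceless moment.}
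Put $\mathcal T(W)=\{\Omega\in\mathcal S(W):\Tr B(W,\Omega)=0\}$.
Let $\mathcal W_1$ be the set of regular $W$ for which $\mathcal T(W)$ has dimension $s-1$ and meets $\mathcal Z$.
This set is Zariski open and invariant under the orthogonal group $O(q)$, and the spaces $\mathcal T(W)$ form a vector bundle over it.

Let $\Omega\in\mathcal Z$ have regular kernel $\col W$ and indefinite moment $B$.
Choose $B_2\in\mathcal B(W)$ not proportional to $B$.
The hyperplane $B^\perp$ meets the positive definite cone, so there is a positive definite $Q$ with $\langle Q,B\rangle=0$ and $\langle Q,B_2\rangle\ne0$.
Then $WQ^{1/2}\in\mathcal W_1$ and $\Omega\in\mathcal T(WQ^{1/2})$.
By Lemma~\ref{lem:Z}(c), $\mathcal W_1$ is nonempty and the union of the fibers $\mathcal T(W)$ contains a nonempty open subset of $\mathcal Z$.

\emph{Step 2: comparison of tangent spaces.}
Regard $F$ as defined for all $W$ and all $t>0$.
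A matrix $\Lambda\in\mathcal V$ is orthogonal to the image of $dF$ at $(W,t)$ if and only if $\pi_t(\Lambda)\in\mathcal T(W)$.
So $dF$ has rank $m=pq-\binom q2+1$ whenever $W\in\mathcal W_1$.
Since $F$ factors through $(WW^T,t)$, its image has dimension $m$, and the image of $\{W\notin\mathcal W_1\}$ has smaller dimension.
The singular locus of the Zariski closure of the image also has dimension less than $m$.
The preimages of these two sets have measure zero.

Consequently, for almost every $W\in\mathcal A$ there are $t$, $W'$ and $0<\mu\ne1$ such that $W,W'\in\mathcal W_1$ and $F(W,t)=F(W',\mu t)$ is a smooth point of that closure.
The two differentials then have the same image, so
\begin{align}
\pi_\mu(\mathcal T(W))=\mathcal T(W').
\end{align}
Generic elements of $\mathcal T(W)$ and of $\mathcal T(W')$ lie in $\mathcal Z$.
Thus a generic element of $\mathcal T(W)$ belongs to
\begin{align}
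\mathcal Y=\{\Omega\in\mathcal Z_\C:\ \pi_\mu(\Omega)\in\mathcal Z_\C\text{ for some }\mu\in\C\setminus\{0,1,-1\}\}.
\end{align}
A polynomial vanishing on $\mathcal Y$ vanishes on a subset of positive measure of the bundle $\mathcal T$, hence on the whole bundle, and hence on $\mathcal Z_\C$ by Step 1.
So $\mathcal Y$ is Zariski dense in $\mathcal Z_\C$.
It is constructible by Chevalley's theorem, and therefore contains a nonempty Zariski open subset.

\emph{Step 3: passage to positive semidefinite stresses.}
By Lemma~\ref{lem:Z}, $\mathcal Y$ contains a nonempty open subset of $\mathcal Z$ consisting of positive semidefinite matrices with regular kernel.
For such $\Omega$, the number $\mu$ is real, because $\Omega+(\mu-1)\Delta_\Omega$ is singular and $\Delta_\Omega$ is positive definite.
By semialgebraic selection, $\mu$ can be taken to be a smooth function on a smaller open set.
At a point of this set, choose bases $W$ of $\ker\Omega$ and $W'$ of $\ker\pi_\mu(\Omega)$ with
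\begin{align}
W^T\Delta_\Omega W=W'^T\Delta_\Omega W'=I.
\end{align}
Let $\dot\Omega\in\mathcal V$ satisfy $W^T\dot\Omega W=O$.
The columns of $\dot\Omega W$ lie in the range of $\Omega$, so $\dot\Omega$ is tangent to $\mathcal Z$ by Eq.~(\ref{eq:tangent}).
Since $\pi_\mu(\Omega)$ has constant rank, we obtain $W'^T\pi_\mu(\dot\Omega)W'+\dot\mu I=O$.
Hence there is a linear map $\Phi$ such that, modulo $I$,
\begin{align}
\Phi(W^TMW)\equiv W'^T\pi_\mu(M)W'\qquad(M\in\mathcal V).
\end{align}
The coordinate matrices of $\mathcal V$ give Eq.~(\ref{eq:Phi}), and $M=\Delta_\Omega$ gives $\Phi(I)\equiv O$.
Lemma~\ref{lem:mu} yields $\mu^2=1$, a contradiction.
\end{proof}

\section{Proof of the necessity of the condition}\label{app:nec}
In this appendix, $q\ge3$, $p\ge q+2$ and $\kappa_q(G)=1$.
We show that $F$ folds, as it does for the long cycles of Sec.~\ref{sec:cycles}.

Let $W$ be regular, and let $Q$ be a symmetric matrix orthogonal to the line $\mathcal B(W)$.
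Then $\diag(WQW^T)$ is orthogonal to every stress.
We can therefore choose $X_Q$, linearly in $Q$, with
\begin{align}
\rho_W(X_Q)=\diag(WQW^T). \label{eq:X}
\end{align}
The solution is unique up to adding $WA$ with $A$ skew-symmetric.

\begin{lemma}\label{lem:noY}
If $W\in\mathcal W_+$, there is no $Y\in\R^{p\times q}$ such that $\col(X_Q-YQ)\subset\col W$ for all $Q\perp\mathcal B(W)$.
\end{lemma}
\begin{proof}[\textbf{\upshape Proof:}]
The line $\mathcal B(W)$ is spanned by a definite matrix $B$, and we work modulo $B$.
Suppose that $X_Q=YQ+WR_Q$, and let $y_i^T$ be the rows of $Y$.
Let $-\Phi$ be the adjoint of the linear map $Q\mapsto R_Q+R_Q^T$ on $B^\perp$.
The entries of Eq.~(\ref{eq:X}) give
\begin{align}
\Phi(w_i\odot w_j)&\equiv y_i\odot w_j+w_i\odot y_j\qquad(ij\in E),\\
\Phi(w_i\odot w_i)&\equiv2y_i\odot w_i-w_i\odot w_i.
\end{align}
As in Lemma~\ref{lem:mu}, there are unique linear maps $L_i$ with $\Phi(w_i\odot x)\equiv y_i\odot x+w_i\odot L_ix$.
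They satisfy $L_iw_i=y_i-w_i$ and $L_iw_j=y_j$ for $ij\in E$.
For all $i\ne j$,
\begin{align}
w_i\odot(L_iw_j-y_j)\equiv w_j\odot(L_jw_i-y_i),
\end{align}
so $L_iw_j-y_j$ is a multiple of $w_j$ by Lemma~\ref{lem:product}.
For an edge $ik$, every $w_j$ is thus an eigenvector of $L_i-L_k$, and this matrix is scalar.
But its eigenvalue is $-1$ at $w_i$ and $+1$ at $w_k$.
\end{proof}

\begin{lemma}\label{lem:gamma}
For generic $W$, the polynomial
\begin{align}
\gamma_W(\Omega,Q)=\Tr\bigl(\adj(Q)X_Q^T\Omega X_Q\bigr),\qquad\Omega\in\mathcal S(W),\quad Q\perp\mathcal B(W),
\end{align}
is not identically zero, where $\adj$ denotes the adjugate.
\end{lemma}
\begin{proof}[\textbf{\upshape Proof:}]
The value does not depend on the choice of $X_Q$ and is a rational function on the vector bundle of triples $(W,\Omega,Q)$.
So one nonzero value suffices.
Take $W\in\mathcal W_+$ and a positive semidefinite stress $\Omega$ of corank $q$, with the basis $W$ chosen so that $B(W,\Omega)=I$.
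Suppose that $\gamma_W(\Omega,Q)=0$ for all traceless $Q$.

If $Q$ has rank $q-1$ and kernel vector $z$, then $\adj(Q)$ is a nonzero multiple of $zz^T$, and semidefiniteness gives $\Omega X_Qz=0$.
Because $q\ge3$, such matrices are dense among the traceless $Q$ with $Qz=0$.
Hence $Qz=0$ implies $\Omega X_Qz=0$.

Let $f(Q)^T$ be a row of $\Omega X_Q$.
For $z\ne0$, the functional $Q\mapsto f(Q)^Tz$ factors through $Qz$.
It therefore equals $\langle Q,y(z)\odot z\rangle$ for some vector $y(z)$.
For independent $z_1,z_2$, linearity in $z$ gives, modulo $I$,
\begin{align}
y(z_1)\odot z_1\pm y(z_2)\odot z_2\equiv y(z_1\pm z_2)\odot(z_1\pm z_2).
\end{align}
By Lemma~\ref{lem:product}, $y(z_1)-y(z_2)$ is a multiple of both $z_1+z_2$ and $z_1-z_2$.
So $y$ is constant, and $\Omega X_Q=Y_0Q$ for a fixed matrix $Y_0$.
Take an invertible traceless $Q_0$ and put $Y=X_{Q_0}Q_0^{-1}$.
Then $\Omega(X_Q-YQ)=O$ for all traceless $Q$, contrary to Lemma~\ref{lem:noY}.
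\end{proof}

If $s=1$, the map $F$ acts between spaces of equal dimension once rotations are factored out, and a nonzero value of $\gamma_W$ will produce a fold.
If $s>1$, the target is larger, and a singularity of $F$ need not make two points coincide.
The next lemma restores equal dimensions.
The device of restricting to configurations in the kernel of one stress comes from Ref.~\cite{GHT2010}; here the kernel has to move with $t$.

Let $\mathcal S_0\subset\mathcal S$ be the subbundle of stresses with zero moment.
It has codimension one.
For $(W,\Theta)\in\mathcal S_0$, put
\begin{align}
K=\ker\Theta,\qquad r=\dim K,\qquad
L=\mathrm{span}\{\pi(kk^T):k\in K\},\qquad L_W=\rho_W(K^q)\subset L,
\end{align}
where $K^q$ is the space of matrices with columns in $K$.
By regularity, $\dim L_W=rq-\binom q2$.

\begin{lemma}\label{lem:slice}
For generic $(W,\Theta)\in\mathcal S_0$, we have $\dim L=rq-\binom q2+1$.
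Moreover, for $t$ near $1$, the space $K_t=\ker\pi_t(\Theta)$ has dimension $r$, and $F(W',t)\in L$ for all $W'\in K_t^q$.
\end{lemma}
\begin{proof}[\textbf{\upshape Proof:}]
We work on a nonempty Zariski open set $\mathcal U\subset\mathcal S_0$ on which $r$, $\dim L$ and the rank of the differential of $(W,\Theta)\mapsto\Theta$ are constant, and $\mathcal B(W)$ is spanned by a nonsingular matrix.
The last condition can be imposed because it holds over $\mathcal W_+$.

First, we claim that
\begin{align}
k^T\Delta_\Theta k=0\qquad(k\in K). \label{eq:isotropic}
\end{align}
Add $\epsilon k$ to the first column of $W$.
Then $\Theta$ remains a stress, and its moment vanishes outside the first row and column, so its rank is at most $2<q$.
For small $\epsilon$, all nonzero moments are nonsingular, so this moment is zero.
The coefficient of $\epsilon^2$ in its first entry is $k^T\Delta_\Theta k$.

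Second, we claim that
\begin{align}
\Theta X_Q=\Delta_\Theta WQ\qquad(Q\perp\mathcal B(W)). \label{eq:ThetaX}
\end{align}
Differentiate $\Tr(QW^T\Delta_\Theta W)=0$, with $Q$ fixed, along a curve in $\mathcal S_0$ with arbitrary $\dot W$.
By Eqs.~(\ref{eq:X}) and (\ref{eq:tangent}),
\begin{align}
0=2\langle\dot W,\Delta_\Theta WQ\rangle+\langle\dot\Theta,\rho_W(X_Q)\rangle
=2\langle\dot W,\Delta_\Theta WQ-\Theta X_Q\rangle,
\end{align}
which proves the claim.

Third, we show that $\dim L>\dim L_W$.
It suffices to do so at a point of $\mathcal U$ with $W\in\mathcal W_+$.
Take an invertible $Q_0\perp\mathcal B(W)$ and put $Y=X_{Q_0}Q_0^{-1}$.
Eq.~(\ref{eq:ThetaX}) gives $\Theta(X_Q-YQ)=O$, so Lemma~\ref{lem:noY} shows that some $k\in K$ lies outside $\col W$.
A positive semidefinite stress of corank $q$ is orthogonal to $L_W$ but not to $\pi(kk^T)$.
Hence $L\ne L_W$.

Now take any point of $\mathcal U$.
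By the constant rank theorem, a small neighborhood projects onto a submanifold $\mathcal M\subset\mathcal V$.
Let $T$ be its tangent space at $\Theta$.
The matrices in $\mathcal M$ have constant rank, so $T\subset L^\perp$.
By Eq.~(\ref{eq:tangent}), the tangent space of $\mathcal S$ projects onto
\begin{align}
\{\dot\Theta\in\mathcal V:\ k^T\dot\Theta W=0\text{ for all }k\in K\}=L_W^\perp.
\end{align}
Since $\mathcal S_0$ has codimension one, $\dim T\ge\dim L_W^\perp-1$.
Together with $L\ne L_W$, this forces $T=L^\perp$ and $\dim L=\dim L_W+1$.

By Eq.~(\ref{eq:isotropic}), $\Delta_\Theta\in L^\perp=T$, and this holds at every point of $\mathcal M$.
The flow of the vector field $\Theta\mapsto\Delta_\Theta$ consists of the maps $\pi_t$, which therefore preserve $\mathcal M$ locally.
So, for $t$ near $1$, $\dim K_t=r$ and the tangent space at $\pi_t(\Theta)$ is $\pi_t(T)$.
For $M\in T$ and $k\in K_t$, constant rank gives
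$\langle M,\pi_t(kk^T)\rangle=k^T\pi_t(M)k=0$.
Thus $\pi_t(kk^T)\in T^\perp=L$.
Summing over the columns of $W'$ finishes the proof.
\end{proof}

\begin{proposition}\label{prop:nec}
If $q\ge3$, $p\ge q+2$ and $\kappa_q(G)=1$, then $\mathcal A$ has positive measure.
\end{proposition}
\begin{proof}[\textbf{\upshape Proof:}]
Otherwise, some nonzero polynomial $f$ vanishes on the semialgebraic set $\mathcal A$.
Choose $(W,\Theta)$ as in Lemmas~\ref{lem:gamma} and \ref{lem:slice}, with $W\in\mathcal W_\pm$ and $f(W)\ne0$.
For small $\delta$, the set
\begin{align}
\mathcal N=\{(W',t):\ |t-1|<\delta,\ W'\in K_t^q\}
\end{align}
is a connected real analytic manifold that contains $(W,1)$, and $F(\mathcal N)\subset L$.

Since $\mathcal B(W)$ is spanned by an indefinite matrix, the positive definite matrices form a nonempty open subset of $\mathcal B(W)^\perp$.
Choose such a $Q$ and a stress $\Omega$ with $\gamma_W(\Omega,Q)\ne0$.
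Put $W_*=WQ^{1/2}$ and $X=X_QQ^{-1/2}$.
Then $(W_*,1)\in\mathcal N$, and Eqs.~(\ref{eq:X}) and (\ref{eq:ThetaX}) and the choice of $Q$ give
\begin{gather}
\rho_{W_*}(X)=\diag(W_*W_*^T),\qquad\Theta X=\Delta_\Theta W_*, \label{eq:star1}\\
\Tr(W_*^T\Delta_\Omega W_*)=0,\qquad c=\Tr(X^T\Omega X)\ne0. \label{eq:star2}
\end{gather}

The matrix $W_*$ is regular, so $L_*=\rho_{W_*}(K^q)$ is a hyperplane in $L$.
Let $a$ be the orthogonal projection of $F$ onto $L_*$, and let $b=\langle\Omega,F\rangle$.
The kernel of $\rho_{W_*}$ consists of the infinitesimal rotations.
Hence $(a,t)$ are local coordinates on $\mathcal N/O(q)$ near $(W_*,1)$.

Consider the curve through this point on which $a$ is constant, and lift it to a curve $(W(t),t)$ in $\mathcal N$ with $W(1)=W_*$.
Differentiating $\pi_t(\Theta)W(t)=O$ at $t=1$ and using Eq.~(\ref{eq:star1}), we find $\dot W+X\in K^q$ and $\dot F=\rho_{W_*}(\dot W+X)\in L_*$.
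Since $\dot a=0$, the matrix $\dot W+X$ is an infinitesimal rotation.
We may thus choose the lift so that $\dot W=-X$.
Along this curve,
\begin{align}
b=\Tr\bigl(W(t)^T\Omega W(t)\bigr)+(t-1)\Tr\bigl(W(t)^T\Delta_\Omega W(t)\bigr).
\end{align}
The second trace vanishes at $t=1$, and so does its derivative $-\langle\Delta_\Omega,\rho_{W_*}(X)\rangle$, by Eqs.~(\ref{eq:star1}) and (\ref{eq:star2}).
Using $\Omega W_*=O$, we obtain
\begin{align}
b=c(t-1)^2+O(|t-1|^3).
\end{align}

In particular, $\Omega$ is not orthogonal to $L$, although it is orthogonal to $L_*$.
So the pair $(a,b)$ determines $F$ on $\mathcal N$.
For each nearby value of $a$, the function $b$ has a nondegenerate extremum in $t$, and takes the same values on the two sides of it.
Hence a nonempty open subset of $\mathcal N$ consists of points that share their image with a point having a different $t$.
Their loading matrices lie in $\mathcal A$, so $f$ vanishes on this subset.
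By analyticity, $f$ vanishes on $\mathcal N$, which contradicts $f(W)\ne0$.
\end{proof}

\section{Proof of the theorems and the corollary}\label{app:cons}
\begin{lemma}\label{lem:small}
If $q\in\{2,3\}$ and $s_q(G)\ge2$, then $\kappa_q(G)\ge2$.
\end{lemma}
\begin{proof}[\textbf{\upshape Proof:}]
Let $W$ be generic.
The support of a stress is the subgraph formed by the edges on which it is nonzero, and a circuit is a minimal nonempty support.
By general position, every vertex of a support has degree at least $q$ in it.
Consider a union of supports that has $n$ vertices and carries a stress space of dimension at most two.
It has at most $(q-1)n-\binom q2+2$ edges.
For $q\le3$, it therefore has a vertex of degree exactly $q$.

We claim that if a circuit $C$ has a vertex $v$ of degree $q$, then its stress has nonzero moment, and the direction of this moment varies with $w_v$.
Fix the other rows and write $w_v=\sum_j\eta_jw_j$, where $j$ runs over the neighbors of $v$ in $C$.
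Put $g=e_v-\sum_j\eta_je_j$, with $e_j$ the coordinate vectors, so that $g^TW=0$.
For generic $\eta$, the stress of $C$ can be scaled to the form $gg^T+\Gamma$, where $\Gamma W=O$ and the $v$th row of $\Gamma$ vanishes.
At a pair of distinct vertices not adjacent in $C$, the entry of $\Gamma$ is $-\eta_j\eta_k$ if they are neighbors $j,k$ of $v$, and zero otherwise.
Since $C-v$ carries no stress, $\Gamma$ is a fixed linear function of these products.
So the moment is a polynomial in $\eta$.
When $\eta_j=1$ and the other coefficients vanish, we have $\Gamma=O$, and this polynomial equals $2w_jw_j^T$.
Two neighbors give independent values, which proves the claim.

By deleting edges, choose a union of supports $H$ whose stress space has dimension exactly two.
Let $v$ have degree $q$ in $H$.
The $v$th rows of the stresses of $H$ are proportional, so $H$ contains a circuit avoiding $v$ as well as a circuit through $v$.
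The first has a vertex of degree $q$, so its moment is nonzero, and it does not depend on $w_v$.
The direction of the moment of the second varies with $w_v$.
The two moments are therefore generically independent.
\end{proof}

\begin{proof}[\textbf{\upshape Proof of Theorem~\ref{thm:main}:}]
Appendix~\ref{app:stress} reduces the factor model to globally rigid graphs with $p\ge q+2$, for which $\kappa_q(G)\ge1$.
Propositions~\ref{prop:suff} and \ref{prop:nec} leave only the case $q=2$ and $\kappa_2(G)=1$.
There, Lemma~\ref{lem:small} gives $s=1$, so the $2$-connected graph $G$ is a cycle.
Cycles were treated in Sec.~\ref{sec:cycles}.

If $p_u=p_y$, every $p\times q$ matrix can be rotated into the PLS block form, so the two models have the same pairs $(WW^T,t)$.
The map sending a block matrix $W$ with invertible $W_{yu}$ and $R\in O(q)$ to $WR$ is a submersion onto the matrices whose last $p_y$ rows are independent.
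Hence rotation-invariant null sets correspond, and the criteria agree.
\end{proof}

\begin{proof}[\textbf{\upshape Proof of Theorem~\ref{thm:pls}:}]
For $p_u<p_y$, we follow the order of recovery in Ref.~\cite{Arai2025}.
The correlation matrix of the objective variables determines $h$ through its smallest eigenvalue.
Their covariance matrix then determines $W_{yu}$ up to rotation, and the cross-covariance determines $W_{xu}$.
The remaining information consists exactly of the entries of $W_{xv}W_{xv}^T$ on the diagonal and on $E_x$.
Proposition~\ref{prop:known} gives the result.

Let $p_u=p_y$, so that $q\ge3$.
The graph $G$ is the $p_y$-fold cone over $G_x$.
It is $K_{q+1}$ if and only if $G_x=K_{p_v+1}$, and it is globally rigid in $\R^{q-1}$ if and only if $G_x$ is globally rigid in $\R^{p_v-1}$.
Assume global rigidity.
By Theorem~\ref{thm:main}, it remains to prove that $\kappa_q(G)\ge2$ is equivalent to $s_{p_v}(G_x)\ge2$, which is Eq.~(\ref{eq:count}).

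After right multiplication by an invertible matrix, a generic $W$ and its stresses take the form
\begin{align}
W=\begin{bmatrix}\Xi&V\\ I&O\end{bmatrix},\qquad
\Omega=\begin{bmatrix}\Theta&-\Theta\Xi\\ -\Xi^T\Theta&\Xi^T\Theta\Xi\end{bmatrix},
\end{align}
where $\Xi,V$ are generic and $\Theta$ is any stress of $V$ on $G_x$.
Thus $\kappa_q(G)\le s_{p_v}(G_x)$.
The lower right block of $B(W,\Omega)$ is $B(V,\Theta)$, and its first entry is $\xi^T(\Theta+\Delta_\Theta)\xi$, where $\xi$ is the first column of $\Xi$.
Suppose that $s_{p_v}(G_x)\ge2$.
If $\kappa_{p_v}(G_x)\ge2$, the lower blocks already span two dimensions.
Otherwise $\kappa_{p_v}(G_x)=1$, so one stress has a nonzero lower block, and another stress $\Theta\ne O$ has a zero lower block.
For the latter, $\Theta+\Delta_\Theta\ne O$, so the first entry is nonzero for generic $\xi$.
The two moments are independent.
\end{proof}

\begin{proof}[\textbf{\upshape Proof of Corollary~\ref{cor}:}]
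For globally rigid graphs, $\kappa_q(G)\le s$.
Parts (a) and (b) now follow from Theorem~\ref{thm:main}, Lemma~\ref{lem:small}, and the characterizations of global rigidity on the line and in the plane.
The latter states that a graph on at least four vertices is globally rigid in $\R^2$ if and only if it is $3$-connected and stays generically rigid after deletion of any edge~\cite{JJ2005}.

In (c), Theorem~\ref{thm:main} requires $s\ge2$, which is the stated lower bound.
The graph $K_{q+2}$ minus an edge has $s=2$.
It consists of two copies of $K_{q+1}$ sharing $q$ vertices, so it is globally rigid in $\R^{q-1}$.
Deleting an edge and joining a new vertex to its ends and to $q-2$ other vertices preserves $s$ and global rigidity~\cite{Connelly2005,GHT2010}.
Repeat this operation, always on an edge outside a fixed $K_{q+1}$.
The resulting graphs identify the model by Appendix~\ref{app:stress}.

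For (d), we use Vill\'anyi's theorem that every $d(d+1)$-connected graph is globally rigid in $\R^d$~\cite{Villanyi2025}.
It applies with $d=q-1$ to $G$ and to every $G-i$.
So each $G-i$ carries a stress with nonzero moment.
If $\kappa_q(G)=1$, the line $\mathcal B(W)$ is then independent of each row $w_i$, and hence generically constant.
This is impossible, because $\mathcal B(WR)=R^T\mathcal B(W)R$ for every invertible $R$, and no line of symmetric matrices is invariant under all these maps.
\end{proof}

\end{document}
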